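# Horizon Mismatch in Model-Based Value Expansion: Tight Limits on the TD-$k$ Trick for Fitted Tabular Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based value expansion (MVE) trains a critic on every state of an imagined rollout, a device known as the TD-$k$ trick. We show that this device can destroy convergence in a finite deterministic problem with an exact model, a greedy actor, and a tabular critic that is fitted between target updates. The cause is that greedy and non-greedy actions receive targets of different lengths. On a two-armed bandit we find the exact failure threshold for slowly updated targets. We then ask how far the trick must be weakened to be safe. Convergence is guaranteed if imagined data supply at most a $(1-\gamma)^2/\gamma$ share of the training weight at every table entry. With hard target updates and $\gamma\ge0.96$, this share is optimal within a factor of 60 at every depth $H\ge2$, and within a factor of $\gamma^{-2}$ as $H\to\infty$.

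## 1 Introduction

A dynamics model can help a model-free learner in two ways. It can lengthen the critic's targets, and it can supply new states on which to train. MVE (Feinberg et al., 2018) does both. Its authors observe that a long target queries the critic at an imagined state, where the critic may be poor. Their TD-$k$ trick therefore also trains on the intermediate imagined states, each with a target that runs to the end of the same rollout.

Their error analysis holds the policy fixed. In control, however, the critic is used to compare actions, and *an imagined rollout contains only the actions that the current policy prefers*. Those actions are trained on a mixture of short and long targets, while their competitors are trained on long targets alone. We call this **horizon mismatch**.

We study it in the absence of model error, approximation error and sampling noise. The problem is finite and deterministic, the actor is greedy, and a tabular critic minimizes the MVE loss between target updates. Here MVE converges if either the model or the trick is removed. Our contributions are:

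- A convergence guarantee for the trick when imagined data have a share of at most $(1-\gamma)^2/\gamma$ at each entry (Sec. 3.1).
- A one-state counterexample for the trick at its original weight, with a threshold that is exact for slow target updates (Sec. 4.1).
- Lower bounds showing that, for hard target updates and $\gamma\ge 0.96$, the guarantee has the right order for every $H\ge2$. Its leading constant as $\gamma\to1$ is also right for large $H$ (Sec. 4.2).

## 2 Background

Consider a finite deterministic Markov decision process (MDP) with dynamics $f$, reward $r$ and discount $\gamma\in(0,1)$. Write $\delta=1-\gamma$. For a state-action pair $x$ and a policy $\pi$, let $x^\pi=(f(x),\pi(f(x)))$ be the next pair. The Bellman operators are

$$(T_\pi Q)(x)=r(x)+\gamma Q(x^\pi),\qquad TQ=\max_\pi T_\pi Q,$$

and $Q^*$ is the fixed point of $T$. With an exact model, the $k$-step value expansion of $Q$ is $T_\pi^kQ$.

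### 2.1 Fitted MVE

MVE draws a real pair $x_0$ from a replay distribution $\beta$, which we assume has full support. It then imagines $x_t=x_{t-1}^\pi$. Let $H\ge1$ be the imagination depth, and let $m=H+1$ count the real transition as well. Given a target table $Q$, the critic $q$ has loss

$$\mathbb E_{x_0\sim\beta}\Big[\big(q(x_0)-T_\pi^mQ(x_0)\big)^2+\lambda\sum_{t=1}^{H}\big(q(x_t)-T_\pi^{m-t}Q(x_t)\big)^2\Big].\tag{1}$$

At $\lambda=1$ this is the loss displayed in Sec. 3.2 of Feinberg et al., up to normalization. We discount each bootstrap by the length of its target, as their definition of value expansion requires. Taking $\lambda=0$ removes the trick, and intermediate values weaken it.

**Definition 2.1 (Fitted MVE).** At iteration $i$, let $\pi_i$ be greedy for $Q_i$, with ties broken arbitrarily. Let $F_i$ be the table minimizing (1) for $Q_i$ and $\pi_i$. For a target decay $\tau\in(0,1]$, set

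$$Q_{i+1}=(1-\tau)Q_i+\tau F_i.$$

We call $\tau=1$ a hard target update.

## 3 Horizon Mismatch

The loss (1) separates over entries, so its minimizer is

$$F(x)=\sum_{k=1}^m\mu_x(k)\,T_\pi^kQ(x).\tag{2}$$

Here $\mu_x$ is the probability vector obtained by normalizing the weight $\beta(x)$ on $k=m$ and the weights $\lambda\Pr(x_t=x)$ on $k=m-t$.

**Definition 3.1 (Imagined Share).** The imagined share of $x$ is $\eta_x=1-\mu_x(m)$, the fraction of its training weight that comes from imagined pairs.

Non-greedy pairs always have share zero. For a fixed policy the shares are harmless, since (2) is a $\gamma$-contraction in the sup norm with fixed point $Q^\pi$. They matter once the policy responds to the critic.

### 3.1 Convergence Under Small Shares

**Theorem 3.1 (Small-Share Convergence).** *If every imagined share at every iteration is at most $(1-\gamma)^2/\gamma$, then fitted MVE converges to $Q^*$, for every $H$, $\tau$ and $Q_0$.*

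*Proof.* See the appendix (Sec. A).

This condition is severe. At $\gamma=0.99$ it lets imagination change the weight of an entry by about one part in ten thousand, so the training distribution is essentially still $\beta$. Sec. 4.2 shows that the severity does not come from the proof.

### 3.2 An Equal-Horizon Implementation

Horizon mismatch can be removed without giving up imagined states or imagining deeper. Fix $k\le m$, and train each of $x_0,\dots,x_{m-k}$ on its own $k$-step target. The minimizer is then $T_\pi^kQ$, whatever the weights. This is modified policy iteration, and Sec. A proves its convergence on taking $m=k$ and all shares zero.

## 4 Results

We answer two questions:

- Does the trick fail at its original weight and at ordinary depths?
- Could a better analysis allow larger shares than Theorem 3.1?

### 4.1 A Two-Armed Trap

Consider one state with two actions $a\in\{0,1\}$ and reward $r(a)=a$. Let $\beta$ be uniform and $\lambda=1$. Define

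$$\kappa=\frac{1}{H+1/2}\sum_{j=1}^Hj\gamma^j.$$

**Theorem 4.1 (Two-Armed Trap).** *Run fitted MVE on this problem from $Q_0=0$.*

*(a) If $\kappa\ge2$, then for every $\tau\in(0,1]$ the optimal arm is never selected in two consecutive iterations. This remains true if each $F_i$ is perturbed arbitrarily by at most $(\kappa-2)/4$ per entry. Without perturbations, the fraction of iterations selecting the optimal arm has limit superior at most $1/\kappa+\tau$.*

*(b) If $\kappa<2$, then $Q_i\to Q^*$ for all sufficiently small $\tau$.*

*Proof.* See the appendix (Sec. B).

To see the mechanism, suppose the critic lies between the values of the two policies. When arm 1 is greedy, longer rollouts look better, and arm 0 receives the longest one. When arm 0 is greedy, longer rollouts look worse, and arm 1 receives the longest one. *Both comparisons are biased toward the worthless arm.*

At $\gamma=0.99$, the depths $H=4,10,30$ give $\kappa\approx2.16,\ 4.88,\ 12.46$. Feinberg et al. use $H=10$ and decay $0.01$ on two of their three tasks. With these values, fitted MVE selects the worthless arm in at least 78% of iterations in the long run. At $H=30$ the figure exceeds 90%.

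Reducing $\lambda$ is not a general remedy. For every $\lambda>0$, the trap persists in a suitably enlarged MDP whenever $\gamma+\dots+\gamma^H>2$ (Sec. C.1). This includes all $H\ge3$ with $\gamma\ge0.82$.

### 4.2 The Largest Safe Share

Say that fitted MVE **fails at share $\bar\eta$** if the following holds for $\tau=1$ and all sufficiently small $\lambda>0$. There is a finite deterministic MDP with uniform $\beta$ such that:

- every imagined share is at most $\bar\eta$, under every policy;
- for a nonempty open set of initial tables, none of $\pi_0,\pi_1,\dots$ is optimal.

**Theorem 4.2 (Share Lower Bound).**

*(a) For every $H\ge2$ and $\gamma\ge0.96$, fitted MVE fails at share $60(1-\gamma)^2$. Two actions per state suffice.*

*(b) For every $\gamma\ge0.57$ and $\bar\eta>(1-\gamma)^2/\gamma^3$, fitted MVE fails at share $\bar\eta$ for all sufficiently large $H$.*

*Proof.* See the appendix (Sec. C).

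Let $\eta^*(\gamma,H)$ be the supremum of the share bounds that guarantee convergence under hard updates. For $\gamma\ge0.96$ and $H\ge2$, Theorems 3.1 and 4.2 give

$$\frac{(1-\gamma)^2}{\gamma}\le\eta^*(\gamma,H)\le60(1-\gamma)^2,\qquad \limsup_{H\to\infty}\eta^*(\gamma,H)\le\frac{(1-\gamma)^2}{\gamma^3}.$$

At $\gamma=0.99$ and large $H$, the threshold lies between $1.01\times10^{-4}$ and $1.04\times10^{-4}$. The restriction $H\ge2$ is necessary, because at $H=1$ every share bound below $(1-\gamma^2)/\gamma$ is safe (Sec. A).

Both constructions turn the correction of one mistake into the next mistake. When an error of size one disappears, short targets still report it for an iteration. A share $\eta$ then makes actions with cost of order $\eta$ look attractive. About $1/\delta$ such costs accumulate along a trajectory. Their total, $\eta/\delta$, replaces the fraction $\delta$ of the error lost to discounting once $\eta$ has order $\delta^2$.

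## 5 Related Work

Three lines of work are closest: (1) value expansion, (2) modified policy iteration, and (3) counterexamples based on uneven updating.

(1) Feinberg et al. (2018) bound the error of one expansion under a fixed policy. Buckman et al. (2018) use the TD-$k$ trick in their MVE baseline and exhibit a tabular evaluation failure caused by model error. Palenicek et al. (2023) report diminishing returns from depth even with oracle models. Our examples have no model error, though we do not claim that they explain those experiments.

(2) Without the trick, fitted MVE is modified policy iteration (Puterman & Shin, 1978). It converges from arbitrary initial values, also when all entries use one common mixture of horizons (Thiery & Scherrer, 2010; Canbolat & Rothblum, 2013; Scherrer et al., 2015). Theorem 3.1 adapts the residual and distance recursions from this literature. To our recollection, van der Wal & van Nunen (1977) already noted that unequal discounting can spoil convergence of the method.

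Bertsekas & Tsitsiklis (1996, Example 6.4) and Lesner & Scherrer (2013) show that errors can be amplified by a factor of order $(1-\gamma)^{-2}$. We borrow their idea of a bad action that travels along a chain. Their chains are infinite, and an adversary injects a fresh error at each iteration. In Theorem 4.2 the MDP is finite and the exact algorithm regenerates its own errors forever.

(3) Williams & Baird (1993) make asynchronous policy iteration cycle by choosing the update order. Chen (2026) obtains cycles in Monte Carlo optimistic policy iteration with nonuniform starting probabilities, where three states are necessary and sufficient. Oliviers & Vinnicombe (2026) prove convergence of a Monte Carlo scheme whose updates are uniform over the actions of each state. In our examples replay is uniform, and all entries are updated at once with the same step size. Only the target lengths differ, and one state suffices.

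## 6 Conclusion

The TD-$k$ trick addresses a mismatch between state distributions but creates a mismatch between the horizons of competing actions. For fitted tabular critics, the second mismatch can prevent the solution of a bandit. Under hard updates, with $H\ge2$ and $\gamma$ near one, the largest uniformly safe imagined share has order $(1-\gamma)^2$. Targets of equal length avoid the problem.

Our results do not cover a separately trained actor, or a critic that takes only one gradient step per target update. We also leave open the largest safe share for $\tau<1$, whether failure is possible at $H=1$, and whether it is possible at $H=2$ with $\lambda=1$.

## A Small-Share Convergence Theorem

*Proof of Theorem 3.1.* Let $\eta\le\delta^2/\gamma$ bound the shares, and put $S=\gamma+\dots+\gamma^H$. Fix an iteration with table $Q$ and greedy policy $\pi$. Write $G_k=T_\pi^kQ$ and

$$O=\|(Q-Q^*)_+\|_\infty,\qquad D=\|(Q^*-Q)_+\|_\infty,\qquad B=\|(Q-TQ)_+\|_\infty.$$

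Since $G_1=TQ$, we have $G_k-G_{k+1}\le\gamma^kB$ and $G_1\ge Q^*-\gamma D$. Also $G_k\le T^kQ$. Hence, for $1\le k\le m$,

$$G_k-G_m\le SB,\qquad Q^*-\gamma D-SB\le G_k\le Q^*+\gamma O.$$

By (2), $F$ satisfies the same two-sided bound, and

$$F-G_m\le\eta SB,\qquad G_m-F\le\eta(\gamma O+\gamma D+SB).$$

It follows that

$$\begin{aligned}(F-T_\pi F)(x)&=(F-G_m)(x)+(G_m-G_{m+1})(x)+\gamma(G_m-F)(x^\pi)\\&\le\eta\gamma^2(O+D)+\big(\gamma^m+(1+\gamma)\eta S\big)B.\end{aligned}$$

The next table $Q'$ satisfies

$$Q'-TQ'\le Q'-T_\pi Q'=(1-\tau)(Q-TQ)+\tau(F-T_\pi F).$$

So the next vector $(O,D,B)^\top$ is at most $(1-\tau)I+\tau M$ times the current one, where

$$M=\begin{pmatrix}\gamma&0&0\\0&\gamma&S\\\eta\gamma^2&\eta\gamma^2&\gamma^m+(1+\gamma)\eta S\end{pmatrix}.$$

A nonnegative matrix $M$ has spectral radius below one when the leading principal minors of $I-M$ are positive. Here they are $\delta$, $\delta^2$ and $\delta[\delta(1-\gamma^m)-\eta S]$. The last is positive because $\eta S\le\delta(1-\gamma^H)$. Thus $O$ and $D$ tend to zero. ∎

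**Remark.** For $H=1$ we have the identity

$$(F-T_\pi F)(x)=\eta_x(G_1-G_2)(x)+(1-\eta_{x^\pi})(G_2-G_3)(x).$$

The last row of $M$ can therefore be replaced by $(0,0,\eta\gamma+\gamma^2)$. This gives convergence whenever $\eta<(1-\gamma^2)/\gamma$.

## B Two-Armed Trap Theorem

*Proof of Theorem 4.1.* The non-greedy arm has horizon $m$. The greedy arm has a horizon law $\mu$ proportional to $1/2$ on $m$ and to $1$ on each of $1,\dots,H$. Put

$$p=1-\sum_k\mu(k)\gamma^k,\qquad q=1-\gamma^m,\qquad d=q-p.$$

Since $\gamma^k-\gamma^m=\delta\sum_{j=k}^H\gamma^j$, we have $d=\kappa\delta$.

Write $v_a=\delta Q(a)$, $\bar F_a=\delta F(a)$ and $u=v_1-v_0$. Summing the rewards in (2) gives:

| Greedy arm | $\bar F_1$ | $\bar F_0$ | $\bar F_1-\bar F_0$ |
|---|---|---|---|
| 1 | $p+(1-p)v_1$ | $q-\delta+(1-q)v_1$ | $\delta-d(1-v_1)$ |
| 0 | $\delta+(1-q)v_0$ | $(1-p)v_0$ | $\delta-dv_0$ |

Primes denote subsequent iterations. Without perturbations, $v_0$ and $v_1$ stay in $[0,1]$.

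**Part (a): no consecutive selections.** The normalized perturbation is at most $e=(d-2\delta)/4$, so $\delta+2e=d/2$. If arm 1 is selected at iteration 0, then $u'\le\tau(\delta-d+2e)<0$, and arm 0 follows.

Now suppose arm 0 is selected and is followed by arm 1. Let $v=v_0\ge v_1$ at the first of these iterations. Then

$$0\le u'\le\tau(\delta-dv+2e)=\tau d(\tfrac12-v).$$

In particular $v\le1/2$, and therefore

$$v_1'\le(1-\tau)v+\tau\big(\delta+e+(1-q)v\big)\le(1-\tau)v+\tau\frac{1-p}{2}.$$

Consequently

$$u''\le(1-\tau)u'+\tau d\big(v_1'-\tfrac12\big)\le-\frac{\tau^2dp}{2}<0.$$

By induction, every selection of arm 1 is followed by arm 0.

**Part (a): frequency.** Assume there are no perturbations. Selecting arm 0 multiplies $v_0$ by $1-s$, where $s=\tau p<1$. A switch to arm 1 requires $dv_0\le\delta$. Hence $v_0\le1/\kappa$ whenever arm 1 is selected, and at such an iteration

$$\bar F_0\ge\big(\kappa(q-\delta)+1-q\big)v_0=\big(1+(\kappa-1)p+(\kappa-2)d\big)v_0.$$

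So selecting arm 1 multiplies $v_0$ by at least $1+s(\kappa-1)$.

After the first selection of arm 1 we have $0<v_0\le1$. Any limit point $\phi$ of the fraction of such selections therefore satisfies

$$\phi\log\big(1+s(\kappa-1)\big)+(1-\phi)\log(1-s)\le0.$$

Applying $\log(1+z)\ge z/(1+z)$ to both terms gives $\phi\kappa\le1+s(\kappa-1)$. Thus $\phi\le1/\kappa+\tau$.

**Part (b).** Let $v^*=1-1/\kappa<1/2$. If arm 1 is ever selected with $v_1>v^*$, then $u'>0$ and $v_1'\ge v_1$. Arm 1 is then selected forever, and contraction gives $Q_i\to Q^*$.

Suppose this never happens, and take $\tau\le1/2-v^*$. We claim that $|u|\le\tau$ and $v_0,v_1\le1/2$ at all times.

- When arm 1 is selected, $v_0\le v_1\le v^*$ and each entry moves by at most $\tau$. Also $u\ge0$ and $\bar F_1-\bar F_0\in[-1,0]$.
- When arm 0 is selected, $v_0$ does not increase, and $v_1'\le\max(v_0',v^*)$ by supposition. Also $u\le0$ and $\bar F_1-\bar F_0\in[0,1]$.

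Both cases preserve the claim. Now define the bounded potential

$$\Phi=v_0+\theta(v_0)u,\qquad \theta(v)=\frac12+\frac{pv}{\delta-dv}.$$

The function $\theta$ is smooth on $[0,1/2]$ because $d<2\delta$. Write $v=v_0$. Since $|u|,|u'|\le\tau$, the table gives, with errors uniform over iterations,

$$\frac{\Phi'-\Phi}{\tau}=O(\tau)+\begin{cases}\dfrac{\delta-dv}{2}&\text{if arm 0 is selected},\\[2mm]\dfrac{d(1-v)-\delta}{2}+p\,\dfrac{\delta-2dv(1-v)}{\delta-dv}&\text{if arm 1 is selected}.\end{cases}$$

In the second case $v\le v^*$, so the first fraction is nonnegative. Both $\delta-dv$ and $\delta-2dv(1-v)$ are at least $\delta-d/2>0$. For small $\tau$, the potential therefore increases by at least a fixed positive amount at every iteration, a contradiction. ∎

## C Share Lower Bound Theorem

In this section we negate rewards and tables. All quantities are then costs, and greedy actions minimize.

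### C.1 Realizing a Prescribed Share

Take a finite *core* MDP with some *marked* states, and fix $\eta\in(0,1)$. The *ideal update* for a policy $\pi$ sends a table $C$ to

$$(1-\eta)T_\pi^mC+\eta T_\pi C$$

at pairs $(s,\pi(s))$ with $s$ marked. It sends $C$ to $T_\pi^mC$ at all other pairs.

**Lemma C.1.** *Let $(C_i)$ be a periodic sequence of core tables. Suppose that at every state the action of $\pi_i$ beats all others in $C_i$ by at least $\Delta>0$, and that no $\pi_i$ is optimal. Suppose the ideal update for $\pi_i$ sends $C_i$ within $\delta\Delta/6$ of $C_{i+1}$ in the sup norm. Then fitted MVE fails at every share $\bar\eta>\eta$.*

*Proof.* Attach a *funnel* to each marked state $s$. It consists of $K=\lfloor\eta/((1-\eta)\lambda)\rfloor$ source states leading into a common chain of $H-1$ states, which ends at $s$. Each new state has one action, of cost zero. A rollout from a source reaches $s$ at depth exactly $H$, where its target has length one.

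Scale the uniform replay weights to one. Under any policy, the greedy pair at $s$ and each chain pair have imagined weight $\lambda K+O(\lambda)$. All other pairs have imagined weight $O(\lambda)$. The constants do not depend on $K$.

As $\lambda\to0$, every share therefore tends to $\eta$ or zero, and the core horizon laws tend to the ideal ones. Core rollouts never enter a funnel. So for small $\lambda$, all shares are at most $\bar\eta$, and the true update for $\pi_i$ sends $C_i$ within $\delta\Delta/3$ of $C_{i+1}$.

If the current table is within $\Delta/3$ of $C_i$ on the core, its greedy policy is $\pi_i$. By contraction, the next table is within $\gamma\Delta/3+\delta\Delta/3=\Delta/3$ of $C_{i+1}$. Induction completes the proof. ∎

**Remark.** Attach a funnel to the bandit of Sec. 4.1, with $\lambda>0$ fixed. The greedy arm has the same law $\mu$ whichever arm it is, so Sec. B applies with $\kappa=d/\delta$. As $K\to\infty$, this law concentrates on length one and $\kappa\to\gamma+\dots+\gamma^H$. This proves the last claim of Sec. 4.1.

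### C.2 Proof of Theorem 4.2(a)

**Parameters.** Here $m\ge3$ and $\delta\le0.04$. Let $N_0=\lfloor1/(2\delta)\rfloor-1\ge0.4/\delta$. If $m>N_0$, put $N=N_0$. Otherwise let $N$ be the largest multiple of $m$ not exceeding $N_0$. Set

$$n=\lceil N/m\rceil,\qquad R=\{2\le x<N:\ x\not\equiv0,1\pmod m\},\qquad\eta=\frac{4\delta}{|R|}.$$

Then $N>N_0/2$ and $|R|\ge\max(n,N/3)$. Together with Bernoulli's inequality, this gives

$$\eta<60\delta^2,\qquad n\eta\le4\delta,\qquad\gamma^{N+1}>\tfrac12.\tag{3}$$

**The core.** We first use infinitely many cells $j\in\mathbb Z$. Cell $j$ contains a hub $y_j$ and a line of states $z_{j,1},\dots,z_{j,N-1}$. Write $z_{j,0}=y_{j-n-1}$.

- The hub may *step* to $y_{j-1}$ at cost 0, or *detour* to $z_{j,N-1}$ at cost 1.
- The state $z_{j,x}$ has a *free* action to $z_{j,x-1}$.
- If $x\in R$, that state is marked. It also has a *toll* action to $z_{j,x-1}$, of cost $\eta\gamma^x/2$.

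The optimal cost is zero at every state.

**The schedule.** At iteration $i$, cell $j$ has *age* $t=i-j$. For $-m<x\le N$, put $t_x=\lceil x/m\rceil-n\le0$. We schedule the detour exactly at age 0, and the toll at position $x\in R$ exactly at age $t_x$. Note that $t_{x-m}=t_x-1$, and that $t_{x-1}=t_x$ for $x\in R$.

The ideal update under this schedule is a contraction on bounded tables indexed by age. It therefore has a unique bounded solution, which is nonnegative. We will show that the schedule is strictly greedy for this solution.

Let $V_t$ denote the entry of the scheduled action at age $t$. For $0\le k<m$, let $h_t(k)$ be the $k$-step expansion of the scheduled action at a hub of age $t$, so that $h_t(0)=V_t(y)$. The step entry at age $t$ is $\gamma h_t(m-1)$.

For $t\ge1$ this gives $V_t(y)=\gamma^mV_{t+m-1}(y)$. Boundedness then implies $h_t(k)=0$ for all $t\ge1$.

To describe the line, define

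$$w_t(x)=\begin{cases}\gamma^{-x}V_t(z_x),&1\le x<N,\\h_{t+n+1}(-x),&-m<x\le0.\end{cases}$$

Regard the detour as a move from position $N$. For $1\le x\le N$, consider the $m$-step target at position $x$ that is used to form the age-$t$ table. Apart from the cost of its first action, it equals $\gamma^xL_t(x)$, where

$$L_t(x)=w_{t-1}(x-m)+\frac\eta2\,\#\{x'\in R:\ x-m<x'<x,\ t_{x'}=t-1\}.\tag{4}$$

If $x\in R$ and the free action is scheduled at both ages $t-1$ and $t$, then

$$w_t(x)=(1-\eta)L_t(x)+\eta w_{t-1}(x-1).\tag{5}$$

In every other case with $1\le x<N$,

$$w_t(x)=L_t(x)+\tfrac\eta2\mathbf 1\{x\in R,\ t=t_x\}.\tag{6}$$

**Step 1: ages $t\ge t_x$.** Let $\rho_x=\frac\eta2|R\cap[1,x]|$, so that $\rho_x\le\rho_N=2\delta$. Induction on $x$ in (4)–(6) gives

$$w_t(x)\le\rho_x,\qquad L_t(x)\le\rho_{x-1}\qquad(t\ge t_x).\tag{7}$$

In the base case $x\le0$, the hub has age at least one. When (5) applies we have $t-1\ge t_x=t_{x-1}$, so the induction hypothesis covers both of its terms.

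At age $t_x$, two classes of positions can be computed exactly. If $x\equiv0\pmod m$ or $x=N$, then (4) counts no tolls. If $x\equiv1\pmod m$, it counts every element of $R$ in its range. Neither class meets $R$. Induction in steps of $m$ therefore gives

$$L_0(N)=0,\qquad w_{t_x}(x)=\rho_x\quad\text{for }x\equiv1\pmod m.\tag{8}$$

**Step 2: the hubs.** By (8), the detour entry at age 0 is $h_0(0)=1$. For $1\le k<m$, every toll on the first $k$ moves of the detour is scheduled at age 0. Hence

$$h_0(k)=1+\gamma^N\big(w_0(N-k)+\rho_N-\rho_{N-k}\big)\in[1,1+2\delta].$$

The position $N-m+1$ is either nonpositive, or congruent to 1 with $t_{N-m+1}=0$. In both cases $w_0(N-m+1)=\rho_{N-m+1}$, so

$$h_0(m-1)=1+2\delta\gamma^N.\tag{9}$$

For $s\ge1$ we have $h_{-s}(k)=\gamma h_{-s+1}(k-1)$ when $k\ge1$, and $h_{-s}(0)=\gamma h_{-s}(m-1)$. Unrolling until age 0 gives

$$h_{-s}(k)=\gamma^{\,s+\lceil(s-k)_+/(m-1)\rceil}\,h_0(k')$$

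for some $0\le k'<m$. Put $\sigma_s=\gamma^{\,s+\lceil s/(m-1)\rceil}$. Then $\sigma_0=1$ and $\gamma^2\sigma_s\le\sigma_{s+1}\le\sigma_s$. For all $s\ge0$,

$$\sigma_s\le h_{-s}(k)\le\frac{1+2\delta}{\gamma}\sigma_s\le(1+4\delta)\sigma_s.\tag{10}$$

**Step 3: ages $t<t_x$.** Define the *lag* $s=t_x-1-t\ge0$. Now (4) counts no tolls, so $L_t(x)=w_{t-1}(x-m)$, which has the same lag. The second term of (5) is nonnegative and has lag $s+1$. Induction on $x$, starting from (10), gives

$$(1-\eta)^{\lceil x/m\rceil}\sigma_s\le w_t(x)\le(1+4\delta)\sigma_s.$$

Since $n\eta\le4\delta$,

$$w_t(x),\ L_t(x)\in\big[(1-4\delta)\sigma_s,\ (1+4\delta)\sigma_s\big].\tag{11}$$

**Step 4: the schedule is greedy.** Fix $x\in R$, and put $L=L_t(x)$ and $Z=w_{t-1}(x-1)-L$. After division by $\gamma^x$, the free and toll entries at age $t$ are:

- $L+\eta Z$ and $L+\eta/2$, if the free action was scheduled at age $t-1$;
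- $L$ and $L+\eta/2+\eta Z$, if the toll was scheduled at age $t-1$.

By (7) and (11),

$$|Z|\le10\delta\quad(t<t_x),\qquad Z\ge1-6\delta\quad(t=t_x),\qquad|Z|\le2\delta\quad(t>t_x).$$

So the toll wins exactly at age $t_x$. Each comparison has margin at least $\eta\gamma^x/10$.

At a hub there are three cases.

- For $t\ge1$, the step entry is 0 and the detour entry is at least 1.
- For $t=0$, the detour entry is 1. By (9) and (3), the step entry is $\gamma+2\delta\gamma^{N+1}>1$.
- For $t<0$, put $s=-t-1$. The step entry is at most $(1+4\delta)\sigma_s$. The detour entry is $1+\gamma^NL_t(N)\ge1+(1-4\delta)\sigma_s/2$. The step wins by at least $1/2-6\delta>0$.

The schedule is therefore greedy with a margin $\Delta>0$ that does not depend on age.

**Step 5: closing the ring.** Outside the ages $-n<t\le0$, only zero-cost actions are scheduled. As $t\to-\infty$, every entry tends to the immediate cost of its action, by (10) and (11). The same holds as $t\to+\infty$, because induction in (4)–(6) gives $w_t(x)=0$ for $t>x\ge1$.

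Now index the cells modulo a large integer $P$. At iteration $i$, give cell $j$ the table and schedule of the age in $(-P/2,P/2]$ congruent to $i-j$. This defines a periodic sequence $C_i$ with margin $\Delta$.

An $m$-step rollout changes the cell index by at most $m(n+1)$. The ideal recursion is therefore exact except near the seam, at ages $\pm P/2+O(1)$. There its defect tends to zero as $P\to\infty$.

Every scheduled policy takes a detour and is thus suboptimal. Lemma C.1 and (3) complete the proof. ∎

### C.3 Proof of Theorem 4.2(b)

**Parameters.** Since $\gamma\ge0.57$, we can choose

$$\delta^2/\gamma^3<\eta<\min\{\bar\eta,\ \delta/\gamma^2,\ 1\}.$$

Choose $\omega\in(1/2,\gamma)$ so close to $\gamma$ that

$$\eta\gamma^2\frac{\omega}{1-\omega}>\delta,\qquad\frac{\gamma-\omega}{\delta}<\delta-\eta\gamma^2.$$

Put $\ell_0=0$, $\ell_1=1$, and $\ell_{t+1}=\omega(1+\ell_t)$ for $t\ge1$. This sequence increases strictly to $\omega/(1-\omega)$. Fix $P\ge3$ with $\eta\gamma^2\ell_{P-1}>\delta$.

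For $k\ge1$ let $g_k=\ell_{k+1}-\gamma$. These numbers increase strictly, and $g_1=2\omega-\gamma>\delta$. For $t\ge1$,

$$0<\gamma\ell_t-g_t=(\gamma-\omega)(1+\ell_t)<\delta-\eta\gamma^2.\tag{12}$$

For $1\le k<t$,

$$g_t-g_k=\omega^k(\ell_{t-k+1}-1)\le\gamma\ell_{t-k}-\delta.\tag{13}$$

**The core and schedule.** The states are $j\in\mathbb Z_P$, and all are marked. Each has a free self-loop, a toll self-loop of cost $\delta$, and jumps to $j+k$ of cost $g_k$ for $1\le k\le P-2$.

State $j$ has age $t=(i-j)\bmod P$ at iteration $i$. Schedule the free loop at age 0, the toll loop at age 1, and jump $t-1$ at each age $t\ge2$. Every scheduled action at a positive age leads to the state of age 1. The scheduled policy thus has true cost $\ell_t$ from a state of age $t$.

**The tables.** First take $m=\infty$ in the ideal update, so that long targets are true costs under the scheduled policy. No action is scheduled twice in succession. The scheduled entries at ages 0 and 1 are therefore pure long targets, equal to $\gamma\ell_{P-1}$ and $\delta$ respectively.

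These two values determine every short target that is used. Relative to its long target, the updated entry of the scheduled action rises by $\eta\gamma^2\ell_{P-1}$ when computed at age 0. At every other age it changes by $\eta\gamma(\delta-1)=-\eta\gamma^2$.

**The schedule is greedy.** The update at age 0 gives the toll loop the entry $\delta$. The free loop receives $\eta\gamma^2\ell_{P-1}>\delta$, and each jump receives at least $g_1>\delta$. So the toll loop wins.

The update at age $1\le t\le P-1$ gives the following entries.

- The free loop receives $\gamma\ell_t$.
- The toll loop receives at least $\gamma\ell_t+\delta-\eta\gamma^2>\gamma\ell_t$.
- A jump $k<t$ receives at least $g_k+\gamma\ell_{t-k}-\eta\gamma^2>\gamma\ell_t$, by (12) and (13).
- Jump $t$, if it exists, receives $g_t<\gamma\ell_t$.
- A jump $k>t$ receives at least $g_k>g_t$.

Thus jump $t$ wins for $t\le P-2$, and the free loop wins for $t=P-1$. In each case the winner is the action scheduled at the next age.

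We have obtained a periodic sequence of tables whose greedy policies are strict and suboptimal. For finite $m$, the same tables satisfy the ideal recursion with defect $O(\gamma^m)$. Lemma C.1 therefore applies for all sufficiently large $H$. ∎
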